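# Exact Constants in Robust Mean Estimation: Answering Online Costs a Factor of √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ sensors report vectors, at most $f=\varepsilon n$ of them are Byzantine, and the honest reports have covariance at most $\sigma^2I$. An offline estimator of the honest mean sees all the data. An online estimator receives the coordinates in $T$ rounds and must publish each block of its estimate immediately. We determine the worst-case price of this requirement exactly. First, the offline minimax squared error equals $\sigma^2f/(n-2f)$ in every dimension, and a convex program of polynomial size attains it. Second, a polynomial-time online estimator has at most twice this squared error, for all $n$, $f<n/2$ and $T$. Third, the factor two cannot be lowered. For large $n$ and $T$, every online estimator has squared error at least $(2-o(1))\sigma^2\log\frac1{1-\varepsilon}$, even with one scalar reading per round. We also show that the price disappears as $\varepsilon\to1/2$, and that a strict gap persists when the adversary replaces clean samples.

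## I. Introduction

Many estimation systems consult the same data sources repeatedly. A sensor network reports on a physical process every hour, and a federated learning server collects updates from the same clients in every iteration. Some sources may be faulty or malicious, and the system usually cannot wait for the data to end before it acts.

If it could wait, it would face the standard problem of high-dimensional robust mean estimation [1], [2]. The efficient methods for that problem examine all coordinates of a source before deciding how far to trust it. An online method is at a disadvantage, because evidence against a source may arrive after the estimates it influenced have been published.

Kane, Diakonikolas, Xiao and Liu [3] formalized this setting. For covariance at most $\sigma^2I$ and a small corrupted fraction $\varepsilon$, their efficient estimator has error $O(\sigma\sqrt\varepsilon\log T)$, against $\Theta(\sigma\sqrt\varepsilon)$ offline. They asked whether the loss is necessary.

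In this paper we ask for the exact size of the loss. This also requires the exact offline error, which to our knowledge had not been determined in high dimension. The sum-of-squares analysis of Chen, Sridharan and Steurer [4] has the right order for all $\varepsilon<1/2$, but not the right constant.

Our key tool for the upper bounds is a semidefinite description of the possible honest sets. The online estimator selects from it the weights that make its own past answers look worst, subject to an entropy penalty.

**Our Contributions:** Let $R_{\rm off}(\varepsilon)$ and $R_{\rm on}(\varepsilon)$ be the minimax squared errors in units of $\sigma^2$, taken over all dimensions and horizons. We prove that

$$R_{\rm off}(\varepsilon)=\frac{\varepsilon}{1-2\varepsilon},\qquad 2\log\frac1{1-\varepsilon}\;\le\;R_{\rm on}(\varepsilon)\;\le\;\frac{1-\varepsilon}{1-2\varepsilon}\cdot2\log\frac1{1-\varepsilon}. \tag{1}$$

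Both upper bounds come from polynomial-time algorithms. It follows that

$$\sup_{0<\varepsilon<1/2}\frac{R_{\rm on}(\varepsilon)}{R_{\rm off}(\varepsilon)}=\lim_{\varepsilon\to0}\frac{R_{\rm on}(\varepsilon)}{R_{\rm off}(\varepsilon)}=2.$$

Thus the worst-case price of answering online is exactly $\sqrt2$ in Euclidean error. We also show that the ratio tends to $1$ as $\varepsilon\to1/2$. We do not determine $R_{\rm on}$ exactly at intermediate $\varepsilon$.

The main technical challenge is the lower bound. The adversary must use each Byzantine sensor many times, giving away its identity slowly. Honest sensors must provide cover throughout, and this normally creates correlations across rounds that violate the covariance bound. We place the sensors on a ladder of suspicion levels, with equal mass on every level. The correlations then cancel exactly.

**Organization:** Section II states the problem, and Section III introduces the semidefinite relaxation. Sections IV and V give the offline and online estimators. Section VI contains the lower bound, and Section VII treats adversaries that replace samples. Proofs are in the Appendix.

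### A. Related Work

*Offline Robust Mean Estimation:* Efficient estimators with nearly dimension-free error begin with [1], [2]. Filtering tolerates every $\varepsilon<1/2$, with error $O(\sigma\sqrt\varepsilon/(1-2\varepsilon))$ [5]. In the replacement model, [4] obtains squared error $8\sigma^2\varepsilon/(1-2\varepsilon)$ from the program of [6]. Gupta, Hopkins and Price [7] found the sharp constant in that model as $\varepsilon\to0$. Their estimator combines one-dimensional estimates over all directions and is not known to be efficient in high dimension.

*Byzantine Aggregation:* Allouah et al. [8] measure an aggregation rule by the ratio of its squared error to the trace of the honest covariance. They show that this ratio cannot be less than $f/(n-2f)$. The more demanding criterion with the operator norm is studied in [9], [10], where the guarantees lose at least constant factors. Theorem 1 attains the lower bound of [8] under this stronger criterion.

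*Online Estimation:* Besides the efficient bound above, [3] gives inefficient estimators for product distributions whose error does not depend on $T$. We know of no published lower bound that separates the two settings.

Two classical ideas enter our proofs. Acting on the hypothesis that maximizes accumulated error minus a penalty is the worst-case certainty equivalence principle of $H^\infty$ control [11]. The cancellation in our lower bound is a relative of Burke's theorem [12], by which the state of a stationary queue is independent of its past departures.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\mathbf 1$ for the all-ones vector. Logarithms are natural. For a probability vector $w\in\mathbb R^n$, let $\mathrm{KL}(w)=\sum_iw_i\log(nw_i)\ge0$.

## II. Problem Formulation

Sensor $i\in[n]$ reports $x_i\in\mathbb R^d$. The matrix $X=[x_1,\dots,x_n]$ is divided into row blocks $X_1,\dots,X_T$. The index $\le t$ denotes restriction to the first $t$ blocks. Fix an integer $1\le f<n/2$, and put

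$$h=n-f,\qquad \rho=\frac fh,\qquad \kappa=\frac{\rho}{1-\rho}=\frac f{n-2f}.$$

A probability vector $w$ has weighted mean $Xw$ and weighted covariance

$$\Sigma(w)=X\big(\mathrm{diag}(w)-ww^\top\big)X^\top.$$

For nonempty $G\subseteq[n]$, let $w_G$ be uniform on $G$, and write $\mu_G=Xw_G$ and $\Sigma_G=\Sigma(w_G)$.

**Definition 1** (Admissible set). A set $G$ is *admissible* if $|G|\ge h$ and $\Sigma_G\preceq\sigma^2I$.

We assume only that the honest sensors form an admissible set. Their readings may be dependent across rounds, and all other readings are arbitrary.

**Definition 2** (Online estimator). A possibly randomized estimator $\hat\mu=(\hat\mu_1,\dots,\hat\mu_T)$ is *online* if $\hat\mu_t$ depends on the data only through $X_{\le t}$.

**Definition 3** (Minimax risk). Normalize $\sigma=1$. Then $R_{\rm on}(\varepsilon)$ is the supremum, over $n$, $f\le\varepsilon n$, $T$ and the block sizes, of

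$$\inf_{\hat\mu\ \text{online}}\ \sup_{X,\ G\text{ admissible}}\mathbb E\|\hat\mu-\mu_G\|^2.$$

The risk $R_{\rm off}(\varepsilon)$ is defined in the same way, with the infimum over all estimators.

Our estimators are deterministic. Their guarantees therefore also hold when later data depend on earlier outputs.

## III. A Relaxation of the Honest Sets

Both algorithms optimize over the compact convex set

$$\mathcal W=\big\{W\in\mathbb R^{n\times n}:\ W\succeq0,\ \ \mathbf 1^\top W\mathbf 1=1,\ \ hW_{ii}\le(W\mathbf 1)_i\ \text{ for all }i\big\}.$$

This is a degree-two moment relaxation in the style of [4], [6]. For $W\in\mathcal W$, the vector $w=W\mathbf 1$ is a probability vector. Define

$$C(W)=X\big(\mathrm{diag}(w)-W\big)X^\top,\qquad V(W)=X\big(W-ww^\top\big)X^\top,$$

so that $\Sigma(w)=C(W)+V(W)$. The map $C$ is linear in $W$.

If $|G|\ge h$, then $W_G=w_Gw_G^\top$ belongs to $\mathcal W$, with $C(W_G)=\Sigma_G$ and $V(W_G)=0$. For a mixture of such matrices, $C$ is the average covariance within the sets, and $V$ is the covariance of their means. The next lemma bounds the second quantity by the first.

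**Lemma 1.** *Every $W\in\mathcal W$ satisfies*

$$\Sigma(w)\preceq\frac{C(W)}{1-\rho}\qquad\text{and}\qquad\operatorname{tr}V(W)\le\kappa\,\|C(W)\|.$$

## IV. Offline Estimation

> **Algorithm 1: Offline Estimator**
>
> **Input:** $X$ and $f$.
>
> 1. Find $\widehat W\in\mathcal W$ maximizing $\Psi(W)=\operatorname{tr}V(W)-\kappa\|C(W)\|$.
> 2. Return $\hat\mu=X\widehat W\mathbf 1$.

Since $\operatorname{tr}V(W)=\operatorname{tr}(XWX^\top)-\|XW\mathbf 1\|^2$, the objective is concave. The algorithm does not use $\sigma$.

### A. Main Results

**Theorem 1.** *For every $X$, the output of Algorithm 1 satisfies*

$$\|\hat\mu-\mu_G\|^2\le\frac f{n-2f}\,\|\Sigma_G\|\qquad\text{for all }G\text{ with }|G|\ge n-f.$$

*No estimator has a smaller coefficient, even if it is randomized, knows $\|\Sigma_G\|$, and $d=1$. Hence $R_{\rm off}(\varepsilon)=\varepsilon/(1-2\varepsilon)$.*

**Remark 1** (No cost of dimension). The lower bound is that of [8], and the upper bound is new. Combining optimal one-dimensional estimates through Jung's theorem would lose a factor $2d/(d+1)$ in squared error. This loss is asymptotically necessary in the replacement model [7]. Theorem 1 shows that none of it is necessary for the honest mean.

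## V. Online Estimation with Error Feedback

Put $s^2=\sigma^2/(1-\rho)$. After round $t$, the weights consistent with the data are

$$K_t=\big\{W\mathbf 1:\ W\in\mathcal W,\ \ C_{\le t}(W)\preceq\sigma^2I\big\}.$$

The estimator keeps track of how far its published answers lie from those that each candidate $w$ would have given. This discrepancy is fed back into the next choice of weights.

> **Algorithm 2: Online Estimator with Error Feedback**
>
> **Input:** $f$ and $\sigma$.
>
> **For** $t=1,2,\dots$:
>
> 1. Receive $X_t$.
> 2. Find $w_t\in K_t$ maximizing $\ \|\hat\mu_{\le t-1}-X_{\le t-1}w\|^2-2s^2\,\mathrm{KL}(w)$.
> 3. Publish $\hat\mu_t=X_tw_t$.

The first term in Step 2 is convex. We show in Appendix A that the entropy term outweighs it on $K_t$, so Step 2 is a concave maximization.

### A. Main Results

**Theorem 2.** *For every $X$ and every admissible $G$, Algorithm 2 satisfies*

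$$\sum_{t=1}^T\|\hat\mu_t-\mu_{G,t}\|^2\;\le\;2\sigma^2\,\frac{n-f}{n-2f}\,\log\frac n{|G|}\;\le\;2\sigma^2\,\frac f{n-2f}.$$

**Remark 2** (Adaptivity). The algorithm does not need to know $T$. The first bound improves when fewer than $f$ sensors are Byzantine, and it is zero when none are.

**Remark 3** (Finite precision). Theorems 1 and 2 are stated for exact maximizers. Both programs are convex and of polynomial size. Their feasible sets have nonempty interior in the hyperplane $\mathbf 1^\top W\mathbf 1=1$, after an arbitrarily small increase of $\sigma$ in Algorithm 2. The ellipsoid method therefore finds a feasible $\gamma$-optimal point in time polynomial in the input size and $\log(1/\gamma)$.

The proofs account for this error. It moves the output of Algorithm 1 by at most $\sqrt\gamma$. In Algorithm 2, accuracy $\gamma_t=\tau^2s^2/t^4$ with $0<\tau\le1$ adds at most $7\tau s^2$ to the squared error.

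## VI. The Price of Answering Online

We now show that the leading constant $2$ in Theorem 2 is forced on every estimator, whatever its running time.

### A. Main Results

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and $\eta>0$. There are $n_0$ and $T_0$ such that the following holds for $n\ge n_0$, $f=\lfloor\varepsilon n\rfloor$ and $T\ge T_0$, with one coordinate per round. For every randomized online estimator, there are a data matrix $X$ and an admissible set $G$ with*

$$\mathbb E\|\hat\mu-\mu_G\|^2\ge\Big(2\log\frac1{1-\varepsilon}-\eta\Big)\sigma^2.$$

**Remark 4** (A weak adversary suffices). The hard instance is drawn in advance and does not react to the estimator. The proof also applies if the sensors are sampled independently from the hard population and the target is its honest mean. The bound therefore holds in Huber's contamination model, at every sample size.

Close to the breakdown point the situation is different. The admissible sets then form at most two clusters, and an online estimator can follow both.

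**Proposition 1.** *There is an online estimator, not necessarily efficient, whose squared error is at most $\big((\sqrt\kappa+2)^2+34\big)\sigma^2$ for every admissible set.*

Together, these results give the comparison announced in the introduction.

**Corollary 1.** *The bounds (1) hold, and the ratio $R_{\rm on}(\varepsilon)/R_{\rm off}(\varepsilon)$ has the following properties.*

1. *It lies in $[1,2]$ for every $\varepsilon\in(0,1/2)$.*
2. *It equals $2-O(\varepsilon)$ as $\varepsilon\to0$.*
3. *It exceeds $1$ for every $\varepsilon\le0.28$.*
4. *It tends to $1$ as $\varepsilon\to1/2$.*

## VII. Adversaries That Replace Samples

In the contamination model of [3], [4], [7], there are $n$ clean vectors, and the adversary overwrites $f=\varepsilon n$ of them. We assume that the clean vectors have empirical covariance at most $\sigma^2I$. The target is their mean $\mu^\circ$, which now depends on vectors that the estimator never sees.

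### A. Main Results

**Theorem 4.** *In the replacement model, the following statements hold.*

1. *Algorithm 1 has squared error at most $4\sigma^2\varepsilon/(1-2\varepsilon)$.*
2. *Algorithm 2, run with $\sigma^2/(1-\varepsilon)$ in place of $\sigma^2$, has squared error at most $(3+2\sqrt2)\,\sigma^2\varepsilon/\big((1-\varepsilon)(1-2\varepsilon)\big)$.*
3. *Let $f$ be even and let the dimension be large enough. Every estimator has worst-case expected squared error at least $(4-12\varepsilon)\sigma^2\varepsilon$. For online estimators the bound is $(25/6-12\varepsilon)\sigma^2\varepsilon$, already with $T=2$.*

**Remark 5.** The offline constant $4$ is due to [7]. Part 1 attains it in polynomial time as $\varepsilon\to0$, and halves the bound of [4] for every $\varepsilon$. Since $25/6>4$, online estimation is strictly harder in this model as well when $\varepsilon$ is small.

## VIII. Conclusion and Future Work

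Under a covariance bound, the offline minimax squared error for the honest mean is exactly $\sigma^2f/(n-2f)$. Answering online multiplies it by at most two, and the factor two is necessary for small corrupted fractions. Both guarantees are attained efficiently.

Two questions remain open. The first is the exact value of $R_{\rm on}(\varepsilon)$ at intermediate $\varepsilon$. The second is the leading online constant in the replacement model, which we have only placed between $25/6$ and $3+2\sqrt2$.

## References

[1] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[2] K. A. Lai, A. B. Rao and S. Vempala, "Agnostic estimation of mean and covariance," *FOCS*, 2016.

[3] D. M. Kane, I. Diakonikolas, H. Xiao and S. Liu, "Online robust mean estimation," arXiv:2310.15932, 2023.

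[4] H. Chen, D. N. Sridharan and D. Steurer, "Outlier-robust mean estimation near the breakdown point via sum-of-squares," arXiv:2411.14305, 2024.

[5] B. Zhu, J. Jiao and J. Steinhardt, "Robust estimation via generalized quasi-gradients," *Information and Inference*, 2022.

[6] P. K. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," *STOC*, 2018.

[7] S. Gupta, S. B. Hopkins and E. Price, "Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation," *COLT*, 2024.

[8] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[9] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," *ICML*, 2023.

[10] Y. Allouah, R. Guerraoui and J. Stephan, "Towards trustworthy federated learning with untrusted participants," *ICML*, 2025.

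[11] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[12] P. J. Burke, "The output of a queuing system," *Operations Research*, 1956.

---

# APPENDIX

## A. Analysis of Algorithms 1 and 2

We first prove Theorems 1 and 2 from Lemma 1 and the two lemmas below. The lemmas are proved afterwards.

**Lemma 2.** *Let $K$ be convex, let $A$ be linear, and let $\hat z\in K$ satisfy $g(z)\le g(\hat z)+\gamma$ for all $z\in K$. Suppose that $\tilde g(z)=g(z)+\|A(z-\hat z)\|^2$ is concave on $K$. Then, for all $z\in K$ and $\theta\in(0,1]$,*

$$\tilde g(z)\le g(\hat z)+\gamma/\theta+\theta\|A(z-\hat z)\|^2.$$

*In particular, $\tilde g(z)\le g(\hat z)$ when $\gamma=0$.*

**Lemma 3.** *Let $K_1\supseteq K_2\supseteq\cdots$ be any nonempty compact convex sets of probability vectors such that $\Sigma_{\le t}(w)\preceq s^2I$ for all $w\in K_t$. Run Steps 2 and 3 of Algorithm 2 with these sets. Then each objective is concave on $K_t$, and*

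$$\|\hat\mu_{\le t}-X_{\le t}w\|^2\le2s^2\,\mathrm{KL}(w)\qquad\text{for all }t\text{ and all }w\in K_t.$$

*If each $w_u\in K_u$ is only $\gamma_u$-optimal, with $\gamma_u\le4s^2$, the right side increases by at most $4s\sum_{u\le t}\sqrt{\gamma_u}$.*

### A.1 Proof of Theorem 1

Consider the function

$$\tilde\Psi(W)=\Psi(W)+\|XW\mathbf 1-\hat\mu\|^2=\operatorname{tr}(XWX^\top)-2\langle\hat\mu,XW\mathbf 1\rangle+\|\hat\mu\|^2-\kappa\|C(W)\|.$$

It is concave in $W$. Lemma 2, followed by Lemma 1, gives

$$\tilde\Psi(W)\le\Psi(\widehat W)\le0\qquad\text{for all }W\in\mathcal W. \tag{2}$$

At $W=W_G$, the left side equals $\|\mu_G-\hat\mu\|^2-\kappa\|\Sigma_G\|$. This proves the upper bound. The first inequality in (2) also shows that a $\gamma$-optimal $W$ satisfies $\|XW\mathbf 1-\hat\mu\|^2\le\gamma$, as claimed in Remark 3.

For the lower bound, let $f$ sensors report $1$, let $f$ report $-1$, and let the rest report $0$. Discarding either nonzero group leaves a set of size $h$, with mean $\pm\rho$ and variance $\rho(1-\rho)$. For one of these two sets, the expected squared error is at least $\rho^2=\kappa\cdot\rho(1-\rho)$. ∎

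### A.2 Proof of Theorem 2

The sets $K_t$ are compact and convex, and they contain $w_G$. They are nested because $C_{\le t-1}(W)$ is a principal submatrix of $C_{\le t}(W)$. Lemma 1, applied to $X_{\le t}$, gives $\Sigma_{\le t}(w)\preceq s^2I$ on $K_t$.

Now apply Lemma 3 with $w=w_G$. We have $\mathrm{KL}(w_G)=\log(n/|G|)$ and $s^2=\sigma^2h/(n-2f)$, which gives the first bound. The second follows from $h\log(n/h)\le f$. ∎

### A.3 Proof of Lemma 1

The Cauchy–Schwarz inequality for the form $W$ gives

$$(a^\top w)^2=(a^\top W\mathbf 1)^2\le(a^\top Wa)(\mathbf 1^\top W\mathbf 1)=a^\top Wa\qquad\text{for all }a.$$

Hence $W\succeq ww^\top$. If $w_i=0$, then $W_{ii}=0$, so row $i$ and column $i$ of $W$ vanish. We delete all such indices.

Let $D=\mathrm{diag}(w)$, and set

$$N=D^{-1/2}(W-ww^\top)D^{-1/2},\qquad Y=(X-Xw\mathbf 1^\top)D^{1/2}.$$

Then $N\succeq0$, and

$$\operatorname{tr}N=\sum_i\frac{W_{ii}}{w_i}-1\le\frac nh-1=\rho.$$

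We have $\Sigma(w)=YY^\top$. Since $(W-ww^\top)\mathbf 1=0$, we also have $V(W)=YNY^\top$.

From $\|N\|\le\rho$ we obtain $V(W)\preceq\rho\Sigma(w)$. Therefore $C(W)\succeq(1-\rho)\Sigma(w)$, which is the first claim. For the second,

$$\operatorname{tr}V(W)=\operatorname{tr}(NY^\top Y)\le\rho\|\Sigma(w)\|\le\kappa\|C(W)\|.\qquad∎$$

### A.4 Proof of Lemma 2

Let $z_\theta=\hat z+\theta(z-\hat z)$. By concavity, and since $\tilde g(\hat z)=g(\hat z)$,

$$\theta\tilde g(z)+(1-\theta)g(\hat z)\le\tilde g(z_\theta)=g(z_\theta)+\theta^2\|A(z-\hat z)\|^2.$$

Bound $g(z_\theta)$ by $g(\hat z)+\gamma$, rearrange, and divide by $\theta$. If $\gamma=0$, let $\theta\to0$. ∎

### A.5 Proof of Lemma 3

Define

$$F_t(w)=\|\hat\mu_{\le t}-X_{\le t}w\|^2-2s^2\,\mathrm{KL}(w),\qquad F_0(w)=-2s^2\,\mathrm{KL}(w).$$

*Concavity.* Let $w$ be an interior point of a segment in $K_t$ with direction $\Delta$. Then $\sum_i\Delta_i=0$, and $w_i>0$ whenever $\Delta_i\ne0$. For a unit vector $v$,

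$$\langle v,X_{\le t}\Delta\rangle^2=\Big(\sum_i\Delta_i\,\langle v,\,x_{i,\le t}-X_{\le t}w\rangle\Big)^2\le\Big(\sum_{i:\Delta_i\ne0}\frac{\Delta_i^2}{w_i}\Big)\,v^\top\Sigma_{\le t}(w)v.$$

Consequently,

$$\|X_{\le t}\Delta\|^2\le s^2\sum_{i:\Delta_i\ne0}\frac{\Delta_i^2}{w_i}. \tag{3}$$

The second derivative of $F_t$ along the segment is twice the left side of (3) minus twice the right side. Since $F_t$ is continuous, it is concave on $K_t$. The objective in round $t$ is $F_{t-1}$, which is concave on $K_t$ because the sets are nested and $F_0$ is concave.

*Induction.* We show that $F_t\le0$ on $K_t$, starting from $F_0\le0$. Since $\hat\mu_t=X_tw_t$,

$$F_t(w)=F_{t-1}(w)+\|X_t(w-w_t)\|^2.$$

Lemma 2 gives $F_t(w)\le F_{t-1}(w_t)$ for every $w\in K_t$. The right side is at most $0$, by the induction hypothesis and nestedness.

*Approximate maximizers.* Inequality (3) at the midpoint of $w$ and $w_t$ gives $\|X_t(w-w_t)\|^2\le4s^2$. Lemma 2 with $\theta=\sqrt{\gamma_t}/(2s)$ then gives $F_t(w)\le F_{t-1}(w_t)+4s\sqrt{\gamma_t}$, and the same induction applies. ∎

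## B. Analysis of the Lower Bound

We take $\sigma=1$. A *hidden-sign family* of length $T$ consists of a finite population $\Omega$ and, for each $\xi\in\{\pm1\}^T$, scalar readings $x_{i,t}(\xi)$ and a set $G(\xi)\subseteq\Omega$. We require three properties.

- **(P1)** The reading $x_{i,t}(\xi)$ depends on $\xi$ only through $\xi_1,\dots,\xi_{t-1}$.
- **(P2)** We have $\Sigma_{G(\xi)}\preceq I$, and the *honest fraction* $|G(\xi)|/|\Omega|$ does not depend on $\xi$.
- **(P3)** We have $\mu_{G(\xi),t}=\xi_tc_t$, for numbers $c_t$ that do not depend on $\xi$.

The *value* of the family is $\sum_tc_t^2$.

**Lemma 4.** *For every rational $\alpha\in(0,1)$, there is a sequence of hidden-sign families whose honest fractions tend to $1-\alpha$ and whose values tend to $2\alpha/(1+\alpha)$.*

### B.1 Proof of Theorem 3

Take any hidden-sign family, and draw $\xi$ uniformly. By (P1), the output $\hat\mu_t$ of an online estimator is independent of $\xi_t$. By (P3),

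$$\mathbb E(\hat\mu_t-\mu_{G(\xi),t})^2=\mathbb E\hat\mu_t^2+c_t^2\ge c_t^2.$$

So for some $\xi$, the expected squared error is at least the value of the family.

Next, form the $k$-fold product of a family. Its population is $\Omega^k$, and its rounds consist of $k$ consecutive stages, each with its own signs. In stage $j$, sensor $(i_1,\dots,i_k)$ reports the readings of $i_j$. It is honest if every $i_j$ is honest in its stage.

The honest set is a Cartesian product, so its covariance is block diagonal. Properties (P1)–(P3) are preserved. The honest fraction is raised to the power $k$, and the value is multiplied by $k$.

As $k\to\infty$, we have $k\big(1-(1-\varepsilon)^{1/k}\big)\to\log\frac1{1-\varepsilon}$. We can therefore choose $k$ and a rational $\alpha$ such that

$$(1-\alpha)^k>1-\varepsilon,\qquad\frac{2k\alpha}{1+\alpha}>2\log\frac1{1-\varepsilon}-\eta.$$

By Lemma 4, some product family has honest fraction above $1-\varepsilon$ and value above $2\log\frac1{1-\varepsilon}-\eta$. Let $M$ be the size of its population and $T_0$ its length.

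Given $n$, take $\lfloor n/M\rfloor$ copies of every sensor. Fill the remaining places with Byzantine sensors that report zero. For large $n$, more than $(1-\varepsilon)n$ sensors are honest, so the honest set is admissible. In rounds after $T_0$, all sensors report zero. ∎

### B.2 Proof of Lemma 4

Put

$$a=\frac{1-\alpha}2,\qquad\lambda=\frac a{1-a},\qquad\text{so that}\qquad1-\lambda=\frac{2\alpha}{1+\alpha}.$$

We first construct a population of infinite mass, for which all moments can be computed exactly. We then truncate it.

*The population.* Sensors come in cohorts of unit mass. Each sensor has a fixed label $(b_1,\dots,b_T,U)$, whose entries are independent within a cohort. Each $b_t$ takes the values $1,-1,0$ with probabilities $a,a,1-2a$, and $U$ is uniform on $(0,1]$.

Initially, one cohort is active on each level $\ell=1,2,\dots$. Round $t$ proceeds as follows.

1. A new cohort becomes active on level $0$.
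2. Every active sensor reports $z_t=b_t$. Every other sensor reports $z_t=0$.
3. An active sensor moves down one level if $b_t=\xi_t$, and up one level otherwise.
4. A sensor that lands on level $0$ or $-1$ becomes inactive permanently and is declared honest.

A sensor that is still active on level $\ell\ge1$ after round $T$ is declared honest if $U\le\lambda^\ell$. Let $G$ be the set of honest sensors. We write $\int_G$ for integration over $G$ with respect to mass.

Whether a sensor reports in round $t$ depends only on earlier signs, so (P1) holds. Put $y_t=\xi_tz_t$. The levels, the set $G$ and the variables $y_t$ depend on $\xi$ and $b$ only through the products $\xi_tb_t$. The joint law of these products does not depend on $\xi$. Hence none of the masses or moments of $y$ computed below depends on $\xi$.

*Equal occupation.* In Step 2 of every round, each level $\ell\ge0$ carries active mass exactly $1$. Level $0$ holds the new cohort. By induction, a level $\ell\ge1$ receives mass $a$ from above and mass $1-a$ from below.

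*Probability of being honest.* Given its history, a sensor that has just landed on level $\ell$ is eventually honest with probability

$$q(\ell)=\lambda^{\max(\ell,0)}.$$

This holds by definition for $\ell\le0$, and for all $\ell$ after round $T$. The other cases follow by backward induction from

$$a\lambda^{\ell-1}+(1-a)\lambda^{\ell+1}=\lambda^\ell.$$

In particular, each new cohort has honest mass $a+(1-a)\lambda=2a$. The initial cohort on level $\ell$ has honest mass $\lambda^\ell$.

*Moments within a round.* On each level $\ell\ge0$, mass $a$ has $y_t=1$ and lands on $\ell-1$. Mass $a$ has $y_t=-1$ and lands on $\ell+1$. Therefore

$$\int_Gy_t=a\sum_{\ell\ge0}\big(q(\ell-1)-q(\ell+1)\big)=a\big(q(-1)+q(0)\big)=2a, \tag{4}$$

$$\int_Gy_t^2=a\sum_{\ell\ge0}\big(q(\ell-1)+q(\ell+1)\big)=\frac{2a}{1-\lambda}=:S. \tag{5}$$

*Moments across rounds.* Let $u<t$. A sensor contributes to $\int_Gy_uy_t$ only if it is active in round $u$ and lands on a level $\ell\ge1$. Given its history through round $u$, the expectation of $1_G\,y_t$ is a function $\phi(\ell)$ of that level alone, and $|\phi(\ell)|\le\lambda^\ell$.

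Among the sensors that land on $\ell$ in round $u$, those with $y_u=1$ come from level $\ell+1$ and have mass $a$. Those with $y_u=-1$ come from level $\ell-1\ge0$ and also have mass $a$. Thus

$$\int_Gy_uy_t=\sum_{\ell\ge1}(a-a)\,\phi(\ell)=0. \tag{6}$$

Equations (5) and (6) give $\int_Gzz^\top=S\,I$ for every $\xi$.

*Truncation.* Delete the initial cohorts above level $L=\lfloor\sqrt T\rfloor$. This does not affect the behavior of any other sensor. Let $G'$ be the remaining honest set. The total mass is now $T+L$, and the mass of $G'$ is

$$H=2aT+\sum_{\ell=1}^L\lambda^\ell.$$

Deleting sensors can only decrease the second-moment matrix, so $\int_{G'}zz^\top\preceq SI$. The deleted honest mass is $\lambda^{L+1}/(1-\lambda)$. By (4) and $|y_t|\le1$, the numbers $m_t=\int_{G'}y_t$ satisfy

$$|m_t-2a|\le\frac{\lambda^{L+1}}{1-\lambda}.$$

The label $U$ now matters only through its comparisons with $\lambda,\dots,\lambda^{L+T}$. There are thus finitely many types of sensors, and each has rational mass. Replacing each type by a proportional number of identical sensors gives a finite population with the same normalized moments.

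*Normalization.* Set $x=\sqrt{H/S}\,z$. The honest second-moment matrix is then at most $I$, and so is the honest covariance. This gives (P2). Property (P3) holds with $c_t=m_t/\sqrt{HS}$.

As $T\to\infty$, the honest fraction $H/(T+L)$ tends to $2a=1-\alpha$. The value satisfies

$$\frac{\sum_tm_t^2}{HS}\longrightarrow\frac{2a}{S}=1-\lambda=\frac{2\alpha}{1+\alpha}.\qquad∎$$

## C. Proofs of Proposition 1 and Corollary 1

We use the standard bound

$$\|\mu_A-\mu_G\|^2\le\frac{|G|-|A|}{|A|}\,\|\Sigma_G\|\qquad(\emptyset\ne A\subseteq G). \tag{7}$$

To verify it, let $p=|A|/|G|$ and let $v$ be a unit vector. Under the uniform law on $G$, the covariance of $1_A$ and $\langle v,x\rangle$ is $p\langle v,\mu_A-\mu_G\rangle$. By Cauchy–Schwarz, its square is at most $p(1-p)\|\Sigma_G\|$.

### C.1 Proof of Proposition 1

Let $\sigma=1$, and let $\mathcal G_t$ be the family of sets admissible for $X_{\le t}$. For $G,G'\in\mathcal G_t$, apply (7) twice with $A=G\cap G'$. Since $|G\setminus G'|\le f$, $|G'\setminus G|\le f$ and $|G\cap G'|\ge n-2f$,

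$$\|(\mu_G-\mu_{G'})_{\le t}\|\le2\sqrt{f/|G\cap G'|}\le2\sqrt\kappa. \tag{8}$$

Suppose that the means of a subfamily of $\mathcal G_t$ have diameter at most $D$. A random variable confined to an interval of length $D$ has variance at most $D^2/4$. So every mixture of the corresponding weights has covariance at most $(1+D^2/4)I$. We can apply Lemma 3 to the convex hulls of any nested sequence of such subfamilies. Since $n/|G|<2$, the squared error against every surviving member is at most

$$2(1+D^2/4)\log2. \tag{9}$$

*First phase.* As long as the means of $\mathcal G_t$ have diameter at most $9$, run this procedure on $\mathcal G_t$. By (9), these rounds contribute at most $30$.

*Two classes.* Suppose that in round $t_0$, for the first time, two sets $G_1,G_2\in\mathcal G_{t_0}$ have means more than $9$ apart. By (8), $|G_1\cap G_2|<4f/81$. Since $n<2h$, fewer than $4f/81<h/20$ sensors lie outside $G_1\cup G_2$.

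Every $G\in\mathcal G_{t_0}$ therefore meets one of the two sets, say $G_1$, in at least $19h/40>4f/9$ sensors. By (8), its mean is within $3$ of the mean of $G_1$. It is then more than $6$ from the mean of $G_2$, which forces $|G\cap G_2|<f/9$. Hence $\mathcal G_{t_0}$ is covered by the two nonempty classes

$$\mathcal A_1=\{G\in\mathcal G_{t_0}:|G\cap G_2|<f/9\},\qquad\mathcal A_2=\{G\in\mathcal G_{t_0}:|G\cap G_1|<f/9\}.$$

Each member of $\mathcal A_1$ has more than $8h/9$ sensors in $[n]\setminus G_2$, a set with fewer than $h$ elements. Any two members thus share more than $7h/9$ sensors. The same holds for $\mathcal A_2$. By (8), the means of $\mathcal A_j\cap\mathcal G_t$ have squared diameter at most $36/7$ for every $t\ge t_0$.

*Second phase.* From round $t_0$ on, start a separate copy of the procedure for each sequence $\mathcal A_j\cap\mathcal G_t$. By (9), each copy has Euclidean error at most $2$ against every surviving member of its class. Publish the midpoint of the two outputs while both classes survive, and afterwards the output of the surviving class.

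Let $t_1$ be the last round in which both classes survive. Let $G$ be the true honest set, and let $G'$ be a member of the other class that survives to $t_1$. On rounds $t_0,\dots,t_1$, the midpoint is within $2$ of $(\mu_G+\mu_{G'})/2$. By (8), it is within $2+\sqrt\kappa$ of $\mu_G$. The later rounds contribute squared error at most $4$. Adding the three contributions proves the claim. ∎

### C.2 Proof of Corollary 1

Theorems 1–3 give (1). Here we use that the bound of Theorem 2 is at most $2\sigma^2\log(1+\rho)/(1-\rho)$, which increases with $f/n$.

The ratio is at least $1$ by definition, and at most $2$ by Theorem 2. By (1), it is also at least

$$\frac{2(1-2\varepsilon)}{\varepsilon}\log\frac1{1-\varepsilon}=2-2\sum_{j\ge1}\Big(\frac2j-\frac1{j+1}\Big)\varepsilon^j.$$

This function is decreasing, equals $2-O(\varepsilon)$ near zero, and exceeds $1.03$ at $\varepsilon=0.28$. The last claim follows from Proposition 1, because $R_{\rm off}(\varepsilon)\to\infty$ as $\varepsilon\to1/2$. ∎

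## D. Proof of Theorem 4

*Upper bounds.* Let $G$ consist of $h$ vectors that were not overwritten. Then $\Sigma_G\preceq\sigma^2I/(1-\varepsilon)$. By (7), applied to the clean vectors, $\|\mu_G-\mu^\circ\|^2\le\sigma^2\varepsilon/(1-\varepsilon)$. Theorems 1 and 2 and the triangle inequality give

$$\|\hat\mu-\mu^\circ\|\le\sigma\sqrt{\frac{\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}}\;\big(c+\sqrt{1-2\varepsilon}\big),$$

with $c=1$ for Algorithm 1 and $c=\sqrt2$ for Algorithm 2. Part 1 follows from $1+\sqrt{1-2\varepsilon}\le2\sqrt{1-\varepsilon}$. Part 2 follows from $\sqrt{1-2\varepsilon}\le1$.

*The hard instance.* Let $g=f/2$ and $m=\lfloor n/(3g)\rfloor$, so that $1/m\le3\varepsilon$. For each $j\in[m]$, form three groups $A_{j,1},A_{j,2},A_{j,3}$ of $g$ sensors. All remaining sensors report zero.

Let $P$ be the orthogonal projection of $\mathbb R^3$ onto the plane perpendicular to $(1,-1,-1)$. It fixes $e_1+e_2$ and $e_1+e_3$, and $\|Pe_k\|^2=2/3$ for each $k$. Draw $J\in[m]$ and $r\in\{2,3\}$ independently and uniformly. The reports are as follows.

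- In round 1, the space is the orthogonal sum of $m$ copies of $\mathbb R^3$. Group $A_{j,k}$ reports $Pe_k$ in copy $j$.
- In round 2, group $A_{J,2}$ reports $1/\sqrt3$ and group $A_{J,3}$ reports $-1/\sqrt3$. All others report $0$.

The overwritten sensors are $A_{J,1}\cup A_{J,r}$. Their common clean vector $y$ equals $-(e_1+e_r)/2$ in copy $J$, and is zero elsewhere.

*Covariance.* Let $z$ be the full report of the remaining group $A_{J,5-r}$. Then $\|z\|^2=1$, $2\|y\|^2=1$ and $\langle y,z\rangle=0$. Writing $P_j$ for $P$ acting in copy $j$, the clean second-moment matrix is

$$\frac gn\Big(\sum_{j\ne J}P_j+zz^\top+2yy^\top\Big)\preceq\frac gnI.$$

We may therefore take $\sigma^2=g/n=\varepsilon/2$.

*Error.* The data of round 1 do not depend on $(J,r)$. The first block of $\mu^\circ$ is a fixed vector minus $\frac{2g}n(e_1+e_r)$, placed in copy $J$. Its total variance is at least

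$$8\Big(1-\frac1m\Big)\frac{g^2}{n^2}\ge(4-12\varepsilon)\sigma^2\varepsilon.$$

The instance consisting of round 1 alone thus gives the bound for all estimators.

An online estimator incurs the same error in round 1 of the two-round instance. The data of both rounds are independent of $r$, while the second block of $\mu^\circ$ is $\pm g/(\sqrt3\,n)$ according to $r$. Round 2 therefore adds expected squared error at least $g^2/(3n^2)=\sigma^2\varepsilon/6$. The total is at least $(25/6-12\varepsilon)\sigma^2\varepsilon$. ∎
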